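\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Storage Capacity of Recurrent Neural Networks with Delay Elements Started from a Short Cue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent \mbox{}\hrulefill
\begin{flushleft}
{\bf Abstract}
\end{flushleft}

Delay elements make the capacity of a sequential associative memory proportional to the delay length $L$, provided that $L$ consecutive patterns are supplied as the cue. We determine how much of this capacity can be reached from $k$ patterns, including $k=1$. We treat the noiseless network with correlation learning and a cycle of random binary patterns. The cue has independent errors and a fixed overlap $\rho>0$. The number of neurons tends to infinity first, and then $L\to\infty$ with $k=o(L/\log^2L)$. With equal delay strengths, the critical loading rate is asymptotic to $(16\rho^2k^2L/3\pi^2)^{1/3}$. With the best nonnegative strengths, it is asymptotic to $\rho(4kL/3\pi)^{1/2}$. With the best signed and time-dependent strengths, it has order $L/\log L$ for fixed $k$. Below these rates, after a finite transient, the whole sequence is recalled forever with an error fraction at most $L^{-2}$. We also prove exact macrodynamical equations, which correct the Yanai--Kim theory, and obtain for every $L$ the steady state capacity with equal strengths and a full cue. Its proportion constant is $0.1865$ to four places, and not $0.195$.

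\vspace{5mm}
\noindent
{\it Key words}: sequential associative memory, delay, initial condition, storage capacity, statistical neurodynamics

\noindent \mbox{}\hrulefill

\section{Introduction}

An associative memory has two tasks. It must hold many patterns, and it must recover them from a small cue. For a network of $N$ neurons that stores a sequence of $\alpha N$ patterns by correlation learning, the first task has been studied in detail. The statistical neurodynamics (Amari \& Maginu, 1988) and the path integral method (D\"uring et al., 1998; Kawamura \& Okada, 2002) both give the storage capacity $0.269$. Recent work obtains longer sequences from higher-order interactions (Chaudhry et al., 2023; Mishima et al., 2026).

Delays raise the capacity while keeping the interactions pairwise. Yanai and Kim (1993) proposed macrodynamical equations for a network with delay lines of length $L$. Miyoshi, Yanai and Okada (2002) solved these equations in the steady state and arrived at the capacity $0.195L$. The analysis was later extended to pruned synapses (Miyoshi \& Okada, 2003). These calculations are not rigorous, and the capacities refer to a network whose delay lines already contain $L$ correct patterns.

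That initial condition leaves the second task open. Miyoshi et al.\ (2002) also started the network from one pattern. In calculations for $L\le10$, the critical loading rate then appeared to saturate, which they attributed to insufficient initial information. If the saturation were real, long delays would add nothing to what a single pattern can recall. To our knowledge, neither the large $L$ behavior of this rate nor its dependence on the delay strengths has been determined, even heuristically.

In this paper, we first prove exact macrodynamical equations and solve their steady state problem for equal strengths. We then treat a cue of $k=o(L/\log^2L)$ patterns with independent errors, taking $N\to\infty$ before $L\to\infty$. For one exact pattern, the results are as follows.
\begin{center}
\begin{tabular}{ll}
delay strengths & critical loading rate\\ \hline
equal & $(1+o(1))\,(16L/3\pi^2)^{1/3}$\\
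best nonnegative, constant or time-dependent & $(1+o(1))\,(4L/3\pi)^{1/2}$\\
best signed and time-dependent & of order $L/\log L$
\end{tabular}
\end{center}
Thus there is no saturation, but no choice of strengths makes a capacity proportional to $L$ accessible. Below each rate, we prove that the deterministic network follows the sequence at all times after a finite transient.

\section{Model of delayed network with a short cue}

We use the network of Miyoshi et al.\ (2002). The patterns $\xi^\mu\in\{\pm1\}^N$ are independent and uniform. There are $P=\lfloor\alpha N\rfloor$ of them, and $\mu$ is read modulo $P$. The state is updated by
\begin{equation}
x^{t+1}=\mathrm{sgn}(u^t),\qquad
u^t=\sum_{l=0}^{L-1}c_lJ^lx^{t-l},\qquad
J^l_{ij}=\frac1N\sum_\mu\xi_i^{\mu+1+l}\xi_j^\mu ,
\end{equation}
where $\mathrm{sgn}(0)=1$ and $c_l$ is the strength of the $l$th delay step. We speak of {\it equal strengths} when all $c_l=1$. We also allow real strengths $c_l=c_l(t)$ that follow a prescribed schedule, independent of $N$ and of the patterns. To exclude an identically zero input, we assume that at each update $c_l\ne0$ for some $l<t$.

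The {\it cue} has length $k\le L$ and overlap $\rho\in(0,1]$. We set $x^t=0$ for $t\le0$. For $1\le t\le k$, we obtain $x^t$ from $\xi^t$ by flipping the components independently with probability $(1-\rho)/2$. The updates begin at $t=k$. The case $k=1$ is the one step set initial condition of Miyoshi et al., and the case $k=L$, $\rho=1$ is their optimum initial condition.

We say that the network {\it recalls the sequence} if there is a time $t_0$, independent of $N$, such that
\[
\mathrm{Prob}\left[\,x^t\mbox{ and }\xi^t\mbox{ differ in at most }N/L^2\mbox{ places for all }t\ge t_0\,\right]\to1
\]
as $N\to\infty$. We say that it {\it loses the sequence} if the overlap $\xi^t\cdot x^t/N$ tends to zero when first $N\to\infty$, in probability, and then $t\to\infty$. These two outcomes exclude each other for $L\ge2$.

\section{Exact dynamics of macroscopic order parameters and discussion}

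Put
\[
\kappa=\sqrt{2/\pi},\qquad M(y)=\mathrm{erf}(y/\sqrt2),\qquad M'(y)=\kappa e^{-y^2/2}.
\]
We describe the cross-talk noise by vectors in a Hilbert space with orthonormal basis $e_1,e_2,\dots$. Set $m_t=0$, $w_t=0$ for $t\le0$, and $m_t=\rho$, $w_t=\sqrt\alpha\,e_t$ for $1\le t\le k$. For $t\ge k$, define
\begin{gather}
s_t=\sum_{l=0}^{L-1}c_lm_{t-l},\qquad z_t=\sum_{l=0}^{L-1}c_lw_{t-l},\qquad
\sigma_t=\|z_t\|,\qquad y_t=\frac{s_t}{\sigma_t},\label{eq:a}\\
m_{t+1}=M(y_t),\qquad U_{t+1}=\frac{M'(y_t)}{\sigma_t},\qquad
w_{t+1}=\sqrt\alpha\,e_{t+1}+U_{t+1}z_t.\label{eq:b}
\end{gather}
The vectors $w_1,w_2,\dots$ are linearly independent, so $\sigma_t>0$. The number $y_t$ is the signal-to-noise ratio.

\begin{theorem}\label{th:dyn}
For fixed $\alpha,L,k,\rho,t$ and fixed strengths, possibly time-dependent, the overlap $\xi^t\cdot x^t/N$ converges in probability to $m_t$ as $N\to\infty$.
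\end{theorem}

The proof is in Appendix A. To compare with the Yanai--Kim theory, note that for $t>r>k$,
\[
\ip{w_t}{w_r}=U_tU_r\ip{z_{t-1}}{z_{r-1}}+\sqrt\alpha\,U_t\ip{z_{t-1}}{e_r}.
\]
The covariance equation of that theory has $\alpha U_tc_{t-1-r}$ as its last term. It counts the direct appearance of $e_r$ in $z_{t-1}$, but omits its appearances through $w_{r+1},\dots,w_{t-1}$. This makes no difference when $L=1$. With delays it changes the capacity.

Theorem \ref{th:dyn} concerns fixed times. The following lemma, proved in Appendix B, passes to all times. Throughout the paper,
\[
Y=3\sqrt{\log L}.
\]

\begin{lemma}\label{lem:lock}
There is an absolute constant $\gamma_0>0$ such that the following holds for all large $L$. Suppose that from some time on the strengths are constant and nonnegative, with
\[
\alpha\sum_l c_l^2\le\frac{\gamma_0}{\log L}\Big(\sum_l c_l\Big)^2 .
\]
If $\liminf y_t\ge Y$, the network recalls the sequence.
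\end{lemma}

We record some notation. A time index $r\ge1$ is called a {\it site}. We write $v_r=w_r-\sqrt\alpha\,e_r$, so that $v_r\perp e_r$, and $\|v_r\|=M'(y_{r-1})\le\kappa<1$ for $r>k$. Let
\[
\theta(y)=\frac{yM'(y)}{M(y)}=\Big(\int_0^1e^{y^2(1-x^2)/2}dx\Big)^{-1},\qquad\theta_t=\theta(y_t).
\]
On $(0,\infty)$ the function $\theta$ decreases from $1$ to $0$, and $1-\theta(y)\sim y^2/3$ as $y\to0$. For nonnegative strengths, $m_r>0$ at every site, all coordinates of $w_r$ are nonnegative, and
\begin{equation}
U_{t+1}=\theta_t\frac{m_{t+1}}{s_t},\qquad
\frac{w_{t+1}}{m_{t+1}}=\frac{\sqrt\alpha\,e_{t+1}}{m_{t+1}}+\theta_t\frac{z_t}{s_t},\qquad
\Big\|\frac{z_t}{s_t}\Big\|=\frac1{y_t}.\label{eq:norm}
\end{equation}

\section{Macroscopic steady state analysis by a comparison principle and discussion}

In this section the strengths are equal. Define
\begin{equation}
A_L(y)=(L+\theta(y))\,g(y),\qquad g(y)=\frac{M(y)^2}{y^2}(1-\theta(y)).
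\end{equation}
The function $g$ is positive and continuous on $(0,\infty)$, with
\begin{equation}
g(y)\sim\kappa^2y^2/3\quad(y\to0),\qquad g(y)\sim y^{-2}\quad(y\to\infty).\label{eq:g}
\end{equation}

\begin{theorem}\label{th:cap}
Let the strengths be equal, let $L\ge1$, and put $\alpha_C=\max_{y>0}A_L(y)$. If $\alpha\le\alpha_C$, $k=L$ and $\rho=1$, then $m_t\to M(y^*)>0$, where $y^*$ is the largest solution of $A_L(y)=\alpha$. If $\alpha>\alpha_C$, then $m_t\to0$ for all $k$ and $\rho$.
\end{theorem}

Evaluating the maximum gives $0.269$, $0.451$, $0.635$ and $1.937$ for $L=1,2,3,10$. As $L\to\infty$,
\[
\alpha_C/L\to\max g\approx0.1865 .
\]

The proof compares the dynamics with a constant level $y$. The {\it window} at time $t$ is the set of sites in $(t-L,t]$. A site $r$ is {\it above} $y$ if $m_r\ge M(y)$ and $\|w_r\|^2\le\alpha+M'(y)^2$. It is {\it below} $y$ if both inequalities are reversed. For $r>k$, these conditions mean $y_{r-1}\ge y$ and $y_{r-1}\le y$, respectively. For $r$ in the window, put
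\[
Q_{jr}=\frac{\ip{w_j}{w_r}}{m_jm_r},\qquad h_{t,r}=\frac{\ip{z_t}{w_r}}{s_tm_r}.
\]
With sums taken over the window, we have
\begin{equation}
h_{t,r}=\sum_j\frac{m_j}{s_t}Q_{jr},\qquad
\frac1{y_t^2}=\sum_r\frac{m_r}{s_t}h_{t,r},\qquad
Q_{t+1,r}=\theta_th_{t,r}.\label{eq:Q}
\end{equation}

\begin{lemma}\label{lem:comp}
Let the strengths be equal.

{\rm(i)} Suppose that $\alpha\le A_L(y)$. Suppose also that, at some time $t\ge L$, all sites of the window are above $y$ and $Q_{jr}\le\theta(y)/y^2$ for all distinct $j,r$ in the window. Then $y_{t'}\ge y$ for all $t'\ge t$. Likewise, if $\alpha\ge A_L(y)$, all sites are below $y$ and $Q_{jr}\ge\theta(y)/y^2$, then $y_{t'}\le y$ for all $t'\ge t$.

{\rm(ii)} If $\underline y=\liminf y_t>0$, then $\alpha\ge A_L(\underline y)$. If $\overline y=\limsup y_t>0$, then $\alpha\le A_L(\overline y)$.
\end{lemma}

\begin{proof}
Write $M,M',\theta$ for the values at $y$. Put $d=(\alpha+M'^2)/M^2$ and $H(q)=q+(d-q)/L$. Then
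\begin{equation}
dy^2-\big(L-(L-1)\theta\big)=(\alpha-A_L(y))\,y^2/M^2.\label{eq:id}
\end{equation}
If a full window is above $y$ and its off-diagonal entries $Q_{jr}$ are at most $q$, where $q\ge0$, then
\begin{equation}
h_{t,r}\le q+\frac{\|w_r\|^2-qm_r^2}{s_tm_r}\le\max\{q,H(q)\}.\label{eq:H}
\end{equation}
Indeed, the numerator is at most $M^2(d-q)$ and the denominator is at least $LM^2$. In the same way, if the window is below $y$ and these entries are at least $q\in[0,d]$, then $h_{t,r}\ge H(q)$.

For (i), take $q=\theta/y^2$. By eqn (\ref{eq:id}), $H(q)-y^{-2}$ has the sign of $\alpha-A_L(y)$, and $q\le d$ when $\alpha\ge A_L(y)$. Hence all $h_{t,r}\le y^{-2}$ in the first case, and all $h_{t,r}\ge y^{-2}$ in the second. By eqn (\ref{eq:Q}), the conclusion holds at time $t$ and the hypotheses hold at time $t+1$.

For (ii), note that $y_t\le L/\sqrt\alpha$. Take $0<y<\underline y$. Let $q$ be the upper limit of $Q_{jr}$ as $j\to\infty$ with $0<|j-r|<L$, or $q=0$ if $L=1$. All late sites are above $y$, so $q\le d$ by the Cauchy--Schwarz inequality. Eqns (\ref{eq:Q}) and (\ref{eq:H}) give $q\le\theta H(q)$ and
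\[
\underline y^{-2}\le H(q)\le\frac{d}{L-(L-1)\theta}.
\]
Let $y\uparrow\underline y$ and use eqn (\ref{eq:id}). For the other assertion, take $y>\overline y$, and let $q$ be the minimum of $d$ and the corresponding lower limit, or $q=d$ if $L=1$. Then $q\ge\theta H(q)$ and $\overline y^{-2}\ge H(q)\ge d/(L-(L-1)\theta)$. Let $y\downarrow\overline y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cap}]
Under the optimum initial condition, the first window is above $y^*$ and its off-diagonal entries vanish. Part (i) of the lemma gives $y_t\ge y^*$, and part (ii) gives $\limsup y_t\le y^*$. If $\alpha>\alpha_C$, part (ii) gives $\limsup y_t=0$.
\end{proof}

\section{Critical loading rates under a short cue and discussion}

Throughout this section, $\rho\in(0,1]$ and $\varepsilon\in(0,1)$ are fixed, and
\begin{equation}
L\to\infty,\qquad 1\le k=k(L)=o(L/\log^2L).\label{eq:regime}
\end{equation}
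The symbols $o(\cdot)$ and $\sim$ refer to this limit and are uniform over the stated ranges of $\alpha$.

\subsection{Equal strengths}

\begin{theorem}\label{th:equal}
Assume {\rm(\ref{eq:regime})}, let the strengths be equal, and put
\[
\alpha_E=\Big(\frac{16\rho^2k^2L}{3\pi^2}\Big)^{1/3}.
\]
For all large $L$, the network recalls the sequence whenever $\alpha\le(1-\varepsilon)\alpha_E$, and loses it whenever $\alpha\ge(1+\varepsilon)\alpha_E$.
\end{theorem}

The cube root has a simple origin. The cue has signal-to-noise ratio $\rho\sqrt{k/\alpha}$. While the delay lines fill, the first noisy outputs reduce this ratio to $2\kappa\rho k/\alpha$. Recall succeeds if the reduced value exceeds the small solution of $A_L(y)=\alpha$. The two values meet at $\alpha_E$, because
\begin{equation}
A_L(2\kappa\rho k/\alpha)\sim\alpha_E^3/\alpha^2\qquad\mbox{when }k/\alpha\to0.\label{eq:meet}
\end{equation}

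\begin{proof}
For $k\le t<L$ no site leaves the window, so
\begin{equation}
\begin{gathered}
s_{t+1}=s_t+M(y_t),\qquad z_{t+1}=(1+U_{t+1})z_t+\sqrt\alpha\,e_{t+1},\\
\sigma_{t+1}^2=(\sigma_t+M'(y_t))^2+\alpha .
\end{gathered}\label{eq:fill}
\end{equation}
In particular $\sigma_t^2\ge\alpha t$. Eqn (\ref{eq:norm}) and Bernoulli's inequality also give
\begin{equation}
(s_{t+1}/s_t)^{\theta_t}\le1+U_{t+1}\le s_{t+1}/s_t.\label{eq:bern}
\end{equation}

{\it Step 1: a lower bound during filling.}
Let $\alpha\le a$, where $k/a\to0$. Fix $\gamma\in(0,1)$, and put $y=2\gamma^2\kappa\rho k/a$ and $\beta=\alpha/(2\gamma\kappa)$. We claim that
\begin{equation}
s_t\ge y(\sigma_t+\beta)\qquad(k\le t\le L).\label{eq:low}
\end{equation}
At $t=k$ the right side is at most $\rho k(2\sqrt{k/a}+\gamma)\le s_k$. Put $\hat y_t=y(1+\beta/\sigma_t)$. Since $\hat y_t\le y+\sqrt{k/a}=o(1)$, we have $M'(\hat y_t)\ge\gamma\kappa$. If eqn (\ref{eq:low}) holds at $t<L$, then $y_t\ge\hat y_t$, and
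\[
m_{t+1}\ge\hat y_tM'(\hat y_t)\ge y\Big(M'(y_t)+\frac{\alpha}{2\sigma_t}\Big)\ge y(\sigma_{t+1}-\sigma_t).
\]
This proves the claim.

{\it Step 2: recall.}
By eqns (\ref{eq:fill}) and (\ref{eq:bern}), $h_{t,r}$ is nonincreasing in $t$ for $\max(k,r)\le t\le L$. For $r\le k$ we have $h_{k,r}=y_k^{-2}\le y^{-2}$. For $k<r\le L$, write $\sigma=\sigma_{r-1}$. Then $\ip{z_r}{w_r}=\alpha+U_r(1+U_r)\sigma^2$ and $m_r\ge\gamma\kappa\hat y_{r-1}$, so
\[
h_{r,r}\le\frac{\alpha}{s_{r-1}m_r}+\frac1{y_{r-1}^2}
\le\frac{2\beta\sigma+\sigma^2}{y^2(\sigma+\beta)^2}\le\frac1{y^2}.
\]
Thus at time $L$ all sites are above $y$, and $Q_{jr}\le\theta(y)/y^2$ for $j\ne r$ by eqn (\ref{eq:Q}).

Now take $a=(1-\varepsilon)\alpha_E$ and $\gamma^4>(1-\varepsilon)^3$. Since $a=o(L/\log L)$, eqns (\ref{eq:g}) and (\ref{eq:meet}) show that $A_L>a$ on $[y,Y]$. Lemma \ref{lem:comp} gives $\liminf y_t>Y$, and Lemma \ref{lem:lock} gives recall.

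{\it Step 3: an upper bound during filling.}
Loss for $\alpha\ge\sqrt{kL}$ follows from Theorem \ref{th:pos} below with $\varepsilon=1/2$; its proof does not use the present theorem. So let $(1+\varepsilon)\alpha_E\le\alpha\le\sqrt{kL}$. Redefine $y=2\kappa\rho k/\alpha$ and $\beta=\alpha/(2\kappa)$. Then $k/\alpha\to0$, $\alpha/L\to0$ and $y^2=O(\alpha/L)$.

Put $R_t=s_t/(\sigma_t+\beta)$, so that $R_k\le y$. By eqn (\ref{eq:fill}), $s_{t+1}/s_t\le1+\kappa/\sigma_t$ and $\sigma_{t+1}^2-\sigma_t^2\ge2M'(y_t)(\sigma_t+\beta)$. Therefore
\[
\log\frac{R_{t+1}}{R_t}\le\frac\kappa{\sigma_t}-\frac{M'(y_t)}{\sigma_{t+1}}
\le\frac\kappa{\sigma_t}-\frac\kappa{\sigma_{t+1}}+\frac{y_t^2}{\sigma_t}.
\]
As long as $R_t\le2y$, we have $y_t^2\le8y^2(1+\beta^2/\sigma_t^2)$. Using $\sigma_t^2\ge\alpha t$, the sum of the right sides over those $t<L$ is
\[
O\big((\alpha k)^{-1/2}+y^2\sqrt{L/\alpha}+(k/\alpha)^{3/2}\big)=o(1).
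\]
Hence $R_t\le(1+o(1))y$ up to time $L$. Put $n=\lceil\sqrt{\alpha L}\rceil$. For $t\ge n$ we have $\beta/\sigma_t=o(1)$. Together with Step 1, applied with $a=\alpha$ and $\gamma$ arbitrarily close to $1$, this gives
\[
y_t\sim y\qquad(n\le t\le L).
\]
Also $\sigma_n\le\sqrt{\alpha n}+n$, so $s_n=O(yn)$. Consequently $s_L=O(yL)$, and $s_L/s_n=O(L/\alpha)$ because $s_n\ge s_k=y\beta$.

{\it Step 4: loss.}
Inequalities between vectors are understood coordinatewise. Let $Z=z_n/s_n$, so that $Z\ge0$ and $\|Z\|\sim1/y$. By eqns (\ref{eq:fill}) and (\ref{eq:bern}),
\[
z_t/s_t\ge(s_L/s_n)^{-O(y^2)}Z=(1-o(1))Z\qquad(n\le t\le L).
\]
Thus every site $r\in(n,L]$ has $m_r\sim\kappa y$ and $w_r/m_r\ge(1-o(1))Z$.

For $L\le t<L+n$, the window contains all of these sites. If $y_{t'}\le2y$ for $L\le t'<t$, its other sites contribute only $O(yn)=o(yL)$ to $s_t$. It follows that $z_t/s_t\ge(1-o(1))Z$, with an error independent of $t$. By induction, $y_t\le(1+o(1))y$ and $w_{t+1}/m_{t+1}\ge(1-o(1))Z$ throughout this range.

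At time $L+n$, all sites of the window are therefore below $y'=(1+\varepsilon/2)y$, and $Q_{jr}\ge(1-o(1))\|Z\|^2\ge1/y'^2$. By eqns (\ref{eq:g}) and (\ref{eq:meet}), $A_L<\alpha$ on $(0,y']$. Lemma \ref{lem:comp} gives $y_t\to0$.
\end{proof}

\subsection{Optimal nonnegative strengths}

The reduction of the signal-to-noise ratio during filling can be avoided. This changes the exponent from $1/3$ to $1/2$.

\begin{theorem}\label{th:pos}
Assume {\rm(\ref{eq:regime})}, and put
\[
\alpha_+=\rho\Big(\frac{4kL}{3\pi}\Big)^{1/2}.
\]
The following holds for all large $L$. If $\alpha\ge(1+\varepsilon)\alpha_+$, the network loses the sequence for all nonnegative strengths, even time-dependent ones. If $\alpha\le(1-\varepsilon)\alpha_+$, there are constant nonnegative strengths with which it recalls the sequence.
\end{theorem}

Define $y_+=o(1)$ by the two equivalent relations
\begin{equation}
\alpha_+y_+^2=\rho^2k,\qquad\alpha_+=\tfrac23\kappa^2Ly_+^2.\label{eq:yplus}
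\end{equation}

\begin{proof}[Proof of loss]
Let $t\ge t_0\ge k$, and suppose that $y_r\le y$ for $t_0\le r<t$. Write $M=M(y)$, $\theta=\theta(y)$ and $\lambda=\theta^{2(t+1-t_0)/L}$. We first show that
\begin{equation}
\alpha\theta^2y_t^2\le\lambda\sum_{r\le t_0}m_r^2+(1-\lambda)LM^2(1-\theta^2).\label{eq:dual}
\end{equation}
Put $f_r=\theta^{-\max(r-t_0,0)/L}$ and use the test vector
\[
\phi=\frac1{\sqrt\alpha}\Big(\sum_{r\le t_0}m_re_r+(1-\theta^2)M\sum_{t_0<r\le t}f_re_r\Big).
\]
We claim that $\ip{w_r}\phi\ge f_rm_r$ for $r\le t$. For $r\le t_0$ this follows from nonnegativity. If it holds up to $r\ge t_0$, then $\ip{z_r}\phi\ge\theta f_{r+1}s_r$, since $f_j\ge\theta f_{r+1}$ on the window. If also $r<t$, eqn (\ref{eq:norm}) gives
\[
\ip{w_{r+1}}\phi\ge(1-\theta^2)Mf_{r+1}+\theta^2f_{r+1}m_{r+1}\ge f_{r+1}m_{r+1}.
\]
This proves the claim, and hence $\theta f_{t+1}y_t\le\|\phi\|$. Squaring gives eqn (\ref{eq:dual}), because
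\[
\sum_{j=1}^{t-t_0}\theta^{2j/L}\le\frac{L(1-\lambda)}{\log\theta^{-2}}\le\frac{L(1-\lambda)}{1-\theta^2}.
\]

For large $L$, eqn (\ref{eq:yplus}) gives $\rho^2k<\alpha\theta(y_+)^2y_+^2$ and
\begin{equation}
LM(y)^2(1-\theta(y)^2)<\alpha\theta(y)^2y^2\qquad(0<y\le y_+).\label{eq:strict}
\end{equation}
Induction with eqn (\ref{eq:dual}) and $t_0=k$ shows that $y_t\le y_+$ for all $t$. Suppose that $\overline y=\limsup y_t>0$. Apply eqn (\ref{eq:dual}) with $y>\overline y$ and a sufficiently late $t_0$. Letting $t\to\infty$ and then $y\downarrow\overline y$ contradicts eqn (\ref{eq:strict}).
\end{proof}

For recall we need the following observation.

\begin{lemma}\label{lem:one}
Suppose that $z_t$ is the mean of $w_j$ over $W$ sites $j>k$, all with $y_{j-1}\ge y>0$, and that $v_j\perp e_{j'}$ for any two of these sites. Then
\[
s_t\ge M(y),\qquad\sigma_t^2\le\alpha/W+M'(y)^2 .
\]
If also $2\alpha\le WA_1(y)$, then $y^2/y_t^2\le(1+\theta(y)^2)/2$.
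\end{lemma}

\begin{proof}
The means of $\sqrt\alpha\,e_j$ and of $v_j$ are orthogonal, and $\|v_j\|\le M'(y)$. The last assertion follows from $A_1=M^2(1-\theta^2)/y^2$.
\end{proof}

\begin{proof}[Proof of recall in Theorem \ref{th:pos}]
Put $a=(1-\varepsilon)\alpha_+$. Fix a sufficiently small $\omega\in(0,\varepsilon/4)$. Let $p(x)$ be the renewal density of the uniform distribution on $[1-\omega,1]$, that is, the sum of the densities of its convolution powers. It is bounded, and it tends to $1/(1-\omega/2)$ by the renewal density theorem (Feller, 1971, Chapter XI). Fix an integer $G\ge2$ with
\begin{equation}
\int_0^Gp(x)^2dx\le(1+2\omega)G.\label{eq:ren}
\end{equation}
Put $W=\lceil\omega L\rceil$, $D=L-W$ and $k'=\lceil\omega k\rceil$. The strengths are
\begin{equation}
c_l=\begin{cases}
1/W,&D\le l<L,\\
\eta^{\,L-\lfloor l/k\rfloor},&l<D\mbox{ and }(l\bmod k)<k',\\
0,&\mbox{otherwise.}
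\end{cases}\label{eq:profile}
\end{equation}
Up to time $D$, only the small strengths act, and they read the cue repeatedly. Afterwards the network essentially reads the sites in $(t-L,t-D]$. The number $\eta>0$ is chosen last. We omit errors $O(\eta)$, whose constants may depend on all the other parameters but not on $t$. Step 1 concerns finitely many times, and Steps 2 and 3 have margins independent of $t$ and $\eta$, so these errors are harmless.

{\it Step 1: the cue is spread over the delay line.}
Let $k\le t\le D$. Write $t=jk+i$ with $1\le i\le k$, and put $n_i=\min(i,k')$. The largest strengths acting on sites have $\lfloor l/k\rfloor=j$. Hence
\[
z_t/\sigma_t=d_i:=n_i^{-1/2}(e_{i-n_i+1}+\dots+e_i),\qquad y_t=\rho\sqrt{n_i/\alpha}.
\]
The $k$ nonzero coordinates of $\sum_id_i$ are at most $2\sqrt{k'}$, and all but at most $2\omega k$ of them equal $\sqrt{k'}$. So any $k$ consecutive sites in $(k,D+1]$ satisfy
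\begin{equation}
\Big\|\sum v_r\Big\|\le\kappa\sqrt{(1+6\omega)kk'},\qquad
\sum m_r\ge(1-\omega-o(1))\kappa\rho k\sqrt{k'/a}.\label{eq:period}
\end{equation}

For $x\ge y_+$, call a set $I$ of sites {\it $x$-good} if
\[
\sum_Im_r\ge x\Big\|\sum_Iv_r\Big\|\qquad\mbox{and}\qquad\sum_Im_r\ge\tfrac12\sqrt\omega\,y_+|I|.
\]
Disjoint unions of $x$-good sets are $x$-good, and so is a single site with $y_{r-1}\ge x$. Since $\rho\sqrt{k/a}=y_+/\sqrt{1-\varepsilon}$, the sets in eqn (\ref{eq:period}) are $(1+\varepsilon/3)y_+$-good when $\omega$ is small. If the $q$ sites read at a time $t>D$ consist of an $x$-good set and $q'$ others, the triangle inequality gives
\begin{equation}
\frac1{y_t}\le\frac1x+\frac{2(\sqrt{\alpha q}+q')}{\sqrt\omega\,y_+(q-q')}.\label{eq:good}
\end{equation}

Put $n=\lceil\sqrt{aL}\rceil$, so that $k=o(a)$, $a=o(n)$ and $n=o(L)$. For $D+n\le t\le2D+1$ we can take $q\ge n$ and $q'\le2k$. This gives $y_t\ge(1+\varepsilon/3-o(1))y_+$. At later times $q=W$, and we can take $q'\le2k+n$ by also discarding the sites in $(D+1,D+n]$. By eqn (\ref{eq:good}), each further $D$ steps reduce the lower bound only by a factor $1-o(1)$. Hence
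\begin{equation}
y_t>y_+\qquad(L\le t\le(G+2)L).\label{eq:start}
\end{equation}

{\it Step 2: growth.}
We claim that, for $y\in[y_+,Y]$ and $t\ge(G+2)L$,
\begin{equation}
y_r\ge y\ \mbox{ for }t-(G+1)L\le r<t\quad\Longrightarrow\quad y_t\ge(1+L^{-2})y.\label{eq:gain}
\end{equation}
Together with eqn (\ref{eq:start}), this gives $\liminf y_t\ge Y$. Lemma \ref{lem:lock} then gives recall, since $\alpha=o(L/\log L)$.

The vector $v_j$ involves only sites before $j-D$, and $W\le D$. Thus Lemma \ref{lem:one} applies at all times $r\in[t-GL,t]$. In particular,
\begin{equation}
s_r\ge M(y),\qquad\sigma_r\le\kappa+o(1).\label{eq:crude}
\end{equation}
By eqn (\ref{eq:g}), there is a constant $K=K(\omega)$ such that $2\alpha\le WA_1$ on $[Ky_+,Y]$. Since $y_+^2$ is at least of order $L^{-1/2}$, Lemma \ref{lem:one} proves the claim on that interval.

{\it Step 3: growth near the threshold.}
Let $y\le Ky_+$, and suppose that $y_t<(1+L^{-2})y$. Consider a backward walk that starts at $t+1$. From a site $r+1$, it jumps to a site $j\in(r-L,r-D]$ with probability $m_j/(Ws_r)$. Let $\pi_r$ be the probability that it visits $r$. Call the sites in $(t-GL,t]$ {\it recent}.

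Iterating eqn (\ref{eq:norm}) expresses $z_t/s_t$ as an average over this walk. The coordinate at a recent site $r$ is at most $\sqrt\alpha\,\pi_r/m_r$. To bound the other coordinates, stop the expansion at the first visited site $j\le t-(G-1)L$. This site is recent, and at least $G$ jumps have been made. The unexpanded term therefore has norm at most $\theta(y)^G/y$. Hence
\begin{equation}
\frac1{y_t^2}\le\frac{\theta(y)^{2G}}{y^2}+\frac{\alpha}{M(y)^2}\sum_{r\ \mathrm{recent}}\tilde\pi_r^2,
\qquad\tilde\pi_r=\frac{M(y)\pi_r}{m_r}.\label{eq:walk}
\end{equation}
Clearly $\tilde\pi_r\le\pi_r$. Also $\tilde\pi_r\le1/W$, by eqn (\ref{eq:crude}) and because the walk visits at most one of the $W$ sites from which it can jump to $r$.

Next we show that the walk is nearly homogeneous. Suppose that $r\in[t-GL,t]$ and $y_r\le(1+o(1))y$, as is true for $r=t$. Then $s_r=y_r\sigma_r\le(1+o(1))M(y)$, whereas each $m_j$ in the mean $s_r$ is at least $M(y)$. So the jump from $r+1$ is within $o(1)$ of a uniform jump in total variation. By Markov's inequality, with probability $1-o(1)$ it reaches a site with $m_j\le(1+o(1))M(y)$, that is, with $y_{j-1}\le(1+o(1))y$. At most $2G$ jumps end at recent sites, so we may iterate this argument. It gives
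\[
\sum_{r\ \mathrm{recent}}|\pi_r-\pi_r^0|=o(1),
\]
where $\pi^0$ belongs to the walk with uniform jump lengths in $\{D+1,\dots,L\}$.

Now $\tilde\pi_r^2\le(\pi_r^0)^2+2|\pi_r-\pi_r^0|/W$. By convergence of Riemann sums for the finitely many convolution powers involved, $L\sum_{r\ \mathrm{recent}}(\pi_r^0)^2\to\int_0^Gp^2$. Eqns (\ref{eq:yplus}), (\ref{eq:ren}) and (\ref{eq:walk}) therefore give
\[
\frac{y^2}{y_t^2}\le1-\frac23Gy^2\big(1-(1+2\omega)(1-\varepsilon)-o(1)\big).
\]
The bracket is bounded below by a positive constant. This contradicts $y_t<(1+L^{-2})y$ and proves eqn (\ref{eq:gain}).
\end{proof}

\subsection{Signed and time-dependent strengths}

Negative strengths allow the network to subtract cross-talk noise that it has already seen. With a suitable schedule, this recovers the full capacity up to a logarithmic factor. For a cue of fixed length, that factor cannot be removed.

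\begin{theorem}\label{th:any}
Assume {\rm(\ref{eq:regime})}. There is an absolute constant $\gamma_1>0$ such that the following holds for all large $L$. If
\[
\alpha\ge(1+\varepsilon)\frac{2L}{\pi\log(L/k)},
\]
the network loses the sequence for all real, possibly time-dependent strengths. If $\alpha\le\gamma_1L/\log L$, there is a schedule of real strengths, constant from some time on, with which it recalls the sequence.
\end{theorem}

\begin{proof}
Put $\psi(y)=M(y)-yM'(y)=\kappa\int_0^yx^2e^{-x^2/2}dx$. Define a sequence $b$ by $b_r=\rho/\sqrt\alpha$ for $r\le k$ and $b_{t+1}=\psi(y_t)/\sqrt\alpha$ for $t\ge k$. Induction in eqn (\ref{eq:b}) gives $m_r=\ip b{w_r}$, and so $y_t=\ip b{z_t}/\|z_t\|$. For a subspace $V$ of $\mathrm{span}(e_1,\dots,e_t)$, let $\nu(V)$ be the norm of the projection of $b$ on $V$. Put $\Lambda=\kappa^2L/\alpha$.

Suppose that $z_{t'}\in V\oplus\mathrm{span}(e_{t+1},\dots,e_{t'})$ for $t\le t'<t+n$, where $n\le L$, and that $\nu=\nu(V)$ satisfies $3\sqrt\Lambda\,\nu^2\le1$. Since $|\psi(y)|\le\kappa|y|^3/3$, induction on $t'$ gives
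\begin{equation}
|y_{t'}|\le2\nu,\qquad\|(b_{t+1},\dots,b_{t+n})\|\le3\sqrt\Lambda\,\nu^3\le\nu.\label{eq:small}
\end{equation}

{\it Loss.}
Let $V_t$ be the span of the $w_r$ in the window at time $t$, and put $\nu_t=\nu(V_t)$. A vector $f=\sum_{j=1}^La_jw_{t+j}$ of $V_{t+L}$ splits orthogonally as $f'+f''$, with $f'\in V_t$ and $f''\in\mathrm{span}(e_{t+1},\dots,e_{t+L})$. Because $\|v_r\|\le\kappa$,
\[
\|f'\|^2\le\alpha\Lambda\|a\|^2,\qquad f''=\sqrt\alpha\,(I+K)a,
\]
where $K$ is strictly triangular and $\|K\|_F^2\le\Lambda$.

We use the determinant argument behind Carleman's resolvent inequality. The eigenvalues $\lambda_i$ of $(I+K)^\top(I+K)$ have product $1$ and sum at most $L+\Lambda$. Thus $\sum(\lambda_i-1-\log\lambda_i)\le\Lambda$. Each summand is nonnegative, so $\lambda_i\ge e^{-1-\Lambda}$. It follows that
\[
\|f'\|\le(1-\delta)\|f\|,\qquad\delta=\frac1{2(1+\Lambda e^{1+\Lambda})}.
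\]
If $6\sqrt\Lambda\,\nu_t^2\le\delta$, eqn (\ref{eq:small}) now gives
\[
\nu_{t+L}\le(1-\delta)\nu_t+3\sqrt\Lambda\,\nu_t^3\le(1-\delta/2)\nu_t.
\]
Initially $\nu_k^2=\rho^2k/\alpha\le2\Lambda k/L$. Since $\Lambda\le\log(L/k)/(1+\varepsilon)$, the condition holds at $t=k$ for large $L$. Hence $\nu_{k+jL}\to0$, and $y_t\to0$ by eqn (\ref{eq:small}).

{\it Recall.}
A schedule can select any nonzero vector of $V_t$ as $z_t$. We use the successive refinement idea of feedback coding (Schalkwijk \& Kailath, 1966). All choices are made in the deterministic equations (\ref{eq:a}) and (\ref{eq:b}), so they do not depend on the patterns.

Divide the time after the cue into epochs of $n=\lfloor L/2\rfloor$ steps. At the start $t$ of an epoch, let $V$ be the span of the $w_r$ of the preceding epoch, or of the cue for the first epoch. These vectors remain in the window during the new epoch. Initially $\nu=\nu(V)\ge\rho/\sqrt\alpha$. Put $y_*=5\sqrt{\alpha/L}=o(1)$. We show that an epoch can increase $\nu$ by $L^{-4}$ whenever $\rho/\sqrt\alpha\le\nu<y_*$. In this situation $\alpha\ge1$, and eqn (\ref{eq:small}) applies for large $L$.

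At the first step, take $z_t=f$, the projection of $b$ on $V$, so that $y_t=\nu$. The vector $T=f+b_{t+1}e_{t+1}$ lies in the span of $V$ and $w_{t+1}$, and
\[
\ip bT=\|T\|^2=\nu^2+\psi(\nu)^2/\alpha .
\]
At each remaining step, let $R$ be the component of $T$ orthogonal to the $w_r$ produced so far in this epoch. Take $z=R$, or $z=f$ if $R=0$. When $R\ne0$, the next vector is $\sqrt\alpha\,e+M'R/\|R\|$, with a new basis vector $e$, and $M'\ge1/2$ by eqn (\ref{eq:small}). Thus $\|R\|^2$ is multiplied by at most $\alpha/(\alpha+1/4)$. At the end of the epoch,
\[
\|R\|\le e^{-(n-1)/(10\alpha)}\le L^{-5}
\]
if $\gamma_1$ is small. By eqn (\ref{eq:small}), $|\ip bR|\le2\nu\|R\|$. Testing with $T-R$ shows that the new value of $\nu$ is at least $\|T\|-2\|R\|$. The difference $\|T\|-\nu$ is at least a constant times $\nu^5/\alpha\ge\rho^5L^{-7/2}$. This gives the stated increase.

After finitely many epochs, $\nu\ge y_*$. Run one more epoch with $z=f$ at every step, so that all its sites have $y_{r-1}=\nu$ and $v_r\in V$. From then on, put $W=\lfloor n/2\rfloor$, and use $c_l=1/W$ for $W\le l<2W$ and $c_l=0$ otherwise. The orthogonality required in Lemma \ref{lem:one} holds at every later step. By eqn (\ref{eq:g}), $2\alpha\le WA_1$ on $[y_*,Y]$ if $\gamma_1$ is small. Repeated use of Lemma \ref{lem:one} gives $\liminf y_t\ge Y$. Lemma \ref{lem:lock} applies if also $\gamma_1\le\gamma_0/5$.
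\end{proof}

\section{Conclusions}

We proved exact macrodynamical equations for the delayed network. With equal strengths and a full cue, they give a steady state capacity of about $0.1865L$. From a cue of fixed length, the critical loading rate grows as $L^{1/3}$ with equal strengths, as $L^{1/2}$ with the best nonnegative strengths, and as $L/\log L$ with the best signed schedule. The first two laws hold with exact constants, and below all three the recall lasts forever.

Some questions remain. Theorem \ref{th:cap} and the statements of loss take $N\to\infty$ before $t\to\infty$; we have not proved recall at all times up to $\alpha_C$. The strengths in eqn (\ref{eq:profile}) span a very wide range, and we have not determined the effect of limiting that range. For signed strengths that are constant in time, our results place the critical loading rate from one pattern only between the orders $L^{1/2}$ and $L/\log L$.

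\section*{Appendix A. Derivation of the exact macrodynamical equations}

We use the master theorem for tensor programs (Yang, 2020, Theorem 2.10) in its extension to non-Gaussian matrices (Golikov \& Yang, 2022). The case we need is as follows.

\medskip\noindent
{\bf Master theorem.}
{\it Let $X_1,\dots,X_B$ be independent $N\times N$ matrices with independent uniform entries $\pm N^{-1/2}$. Start from finitely many independent standard Gaussian vectors, independent of the matrices. Form a fixed number of further vectors by multiplication by $X_b$ or $X_b^\top$, and by coordinatewise application of fixed smooth functions whose derivatives of every order are polynomially bounded.

Attach a random variable $[v]$ to each vector $v$. The initial vectors receive independent standard Gaussians, and $[\phi(v,\dots)]=\phi([v],\dots)$. If $X$ is one of the $2B$ matrices $X_b,X_b^\top$, then
\[
[Xv]=\zeta_{X,v}+\sum_{v'}[v']\;\E\frac{\partial[v]}{\partial\zeta_{X^\top,v'}},
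\]
where the sum runs over the earlier products $X^\top v'$. The variables $\zeta$ are centered and jointly Gaussian, with $\E\zeta_{X,v}\zeta_{X,v'}=\E[v][v']$. They are independent for different $X$ and independent of the initial variables.

Then $N^{-1}\sum_i\phi(v_i,\dots)\to\E\phi([v],\dots)$ almost surely, for every function $\phi$ of the above kind.}

\begin{proof}[Proof of Theorem \ref{th:dyn}]
Fix a final time $T$. Let $X$ be the $N\times P$ matrix with columns $\xi^\mu/\sqrt N$, and let $S$ be the cyclic shift on $\mathbb R^P$. Then $J^l=XS^{l+1}X^\top$, and $\|X\|$ is bounded by a constant with probability tending to one. We construct an approximate trajectory to which the master theorem applies.

Choose a large integer $B>\alpha$ and a small $\tau>0$. Below, $o(1)$ refers to convergence in probability as $N\to\infty$, then $\tau\to0$, then $B\to\infty$. Cut the patterns after $\xi^{T+1}$ into $n=\lfloor(P-T-1)/B\rfloor$ consecutive blocks of length $B$, leaving fewer than $B$ patterns over. Take a standard Gaussian vector $\Gamma\in\mathbb R^N$ and a smooth, compactly supported function $\chi$ with values in $[0,1]$ such that
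\[
\alpha/B-\tau\le\mathrm{Prob}[\chi(\Gamma_1)=1]\le\mathrm{Prob}[\chi(\Gamma_1)>0]<\alpha/B.
\]
As a function of $\Gamma$, choose $n$ indices $j$ that include, with probability tending to one, all those with $\chi(\Gamma_j)>0$. Assign one block to each chosen $j$. Identify its $b$th pattern, divided by $\sqrt N$, with the $j$th column of $X_b$. This coupling gives the patterns their correct law.

Represent $\xi^1,\dots,\xi^{T+1}$ and the cue errors by thresholding further Gaussian vectors. Smoothing the thresholds on the scale $\tau$ gives approximations $\tilde\xi^t$ and $\tilde x^1,\dots,\tilde x^k$. With $F(u)=\mathrm{erf}(u/\tau)$, and with $\odot$ denoting the coordinatewise product, define
\begin{align*}
\tilde w_b^t&=\chi(\Gamma)\odot X_b^\top\tilde x^t,&
\tilde z_b^t&=\sum_lc_l\tilde w_{b-l-1}^{t-l},\\
\tilde u^t&=s_t\tilde\xi^{t+1}+\sum_bX_b\tilde z_b^t,&
\tilde x^{t+1}&=F(\tilde u^t).
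\end{align*}
Terms with a nonpositive index are zero, and $s_t$ is the number in eqn (\ref{eq:a}). We claim that, for $t\ge k$,
\begin{align*}
[\tilde u^t]&=s_t[\tilde\xi^{t+1}]+\sum_b\zeta_{X_b,\tilde z_b^t},\\
[\tilde w_b^{t+1}]&=\chi([\Gamma])\Big(\zeta_{X_b^\top,\tilde x^{t+1}}+[\tilde z_b^t]\;\E F'([\tilde u^t])\Big).
\end{align*}
At the cue times, the second formula holds without its last term. By induction, $[\tilde z_b^t]$ depends only on $[\Gamma]$ and on the variables $\zeta_{X_{b'}^\top,\tilde x^r}$ with $r\le t$ and $b'=b-t-1+r$. Since $b'<b$, the correction term in $[X_b\tilde z_b^t]$ vanishes. This gives the first formula, and the second follows from it. The same vanishing of the self-interaction appears for $L=1$ in the calculation of D\"uring et al.\ (1998).

The Gaussian variables in a given $[\tilde z_b^t]$ belong to different matrices, so they are independent. As $\tau\to0$, their variances tend to $1$, and $\chi([\Gamma])$ tends in law to an indicator of mean $\alpha/B$. For $b>T$, no term is removed by the condition $b'\ge1$. Induction on $t$ therefore gives
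\[
\sum_b\E[\tilde z_b^t]^2\to\sigma_t^2,\qquad
\E F'([\tilde u^t])\to U_{t+1},\qquad
\E[\tilde\xi^\mu][\tilde x^t]\to m_t\delta_{\mu t}\quad(\mu\le T+1).
\]

We now compare with the true network. Up to an error of norm $o(\sqrt N)$, the vector $X^\top\tilde x^r$ has the entry $\sqrt N\,m_r$ at position $r$, the entries of the $\tilde w_b^r$ on the blocks, and zeros elsewhere. For the first $T+1$ positions, this follows from the last display. The chosen columns with $\chi<1$ number at most $(\tau+o(1))N$ for each $b$, where this $o(1)$ is as $N\to\infty$. Their contribution is negligible by the Cauchy--Schwarz inequality and the bounded fourth moments of $[X_b^\top\tilde x^r]$. The leftover patterns are independent of $\tilde x^r$ and are also negligible.

The shift $S^{l+1}$ agrees with the shift used in $\tilde z$, except on the last $l+1$ entries of each block. These entries have total squared norm $O(N/B)$. Hence
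\[
\Big\|\sum_lc_lJ^l\tilde x^{t-l}-\tilde u^t\Big\|=o(\sqrt N).
\]
If $\|x^r-\tilde x^r\|=o(\sqrt N)$ for $r\le t$, it follows that $\|u^t-\tilde u^t\|=o(\sqrt N)$. Since $\sigma_t>0$, the density of $[\tilde u^t]$ stays bounded. Thus $\|x^{t+1}-\tilde x^{t+1}\|=o(\sqrt N)$. Induction from the cue proves the theorem.
\end{proof}

\section*{Appendix B. Recall at all later times}

The argument is a union bound over error configurations, in the manner of Newman (1988). We use the Hanson--Wright inequality (Rudelson \& Vershynin, 2013). For a vector $\xi$ of independent uniform signs and a matrix $H$ with zero diagonal, it states that
\[
\mathrm{Prob}\big[|\xi^\top H\xi|>s\big]\le2\exp\big(-c\min\{s^2/\|H\|_F^2,\;s/\|H\|\}\big).
\]
Here and below, $c$ denotes positive absolute constants.

\begin{proof}[Proof of Lemma \ref{lem:lock}]
Normalize $\sum c_l=1$, and put $n=\lceil N/L^2\rceil$. Since $\sum c_l^2\ge1/L$, the hypothesis gives $\alpha\le L$.

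First let $p,q\in\{0,\pm1\}^N$ have at most $n$ nonzero entries each. Then $p^\top J^lq$ is a quadratic form in the patterns with zero diagonal, $\|H\|_F^2\le\alpha n^2/N$ and $\|H\|\le n/N$. Its absolute value exceeds $n/8$ with probability at most $2e^{-cN/L}$. There are $e^{O(NL^{-2}\log L)}$ choices of $(p,q,l)$. For large $L$, with probability tending to one,
\begin{equation}
|p^\top J^lq|\le n/8\qquad\mbox{for all these choices}.\label{eq:B1}
\end{equation}

Next fix $t$ modulo $P$ and a set $I$ of $n$ neurons. Let $p$ equal $\xi^{t+1}$ on $I$ and zero elsewhere. Then
\[
\sum_lc_l\,p^\top J^l\xi^{t-l}=\frac1N\sum_\mu\sum_lc_l(p\cdot\xi^{\mu+1})(\xi^{\mu-l}\cdot\xi^{t-l}).
\]
The term $\mu=t$ equals $n$. With probability tending to one, all inner products of distinct patterns are $o(N)$. The terms at cyclic distance $0<|\mu-t|\le L$ then sum to $o(n)$, uniformly in $t$ and $I$.

Given $\xi^{t-L+1},\dots,\xi^{t+1}$, the remaining terms form a quadratic form in the other patterns. It has zero diagonal, $\|H\|_F^2\le\alpha n\sum c_l^2$ and $\|H\|\le\sqrt{n/N}\le2/L$. Its absolute value exceeds $n/2$ with probability at most
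\[
2\exp\big(-cn\min\{\gamma_0^{-1}\log L,\;L\}\big).
\]
There are at most $P(eL^2)^n$ pairs $(t,I)$. For small $\gamma_0$ and large $L$, with probability tending to one,
\begin{equation}
\sum_lc_l\,p^\top J^l\xi^{t-l}\ge n/3\qquad\mbox{for all }t\mbox{ and }I.\label{eq:B2}
\end{equation}

Suppose that eqns (\ref{eq:B1}) and (\ref{eq:B2}) hold, and that each of $x^{t-L+1},\dots,x^t$ has fewer than $n$ errors. Then $p\cdot u^t\ge n/3-2n/8>0$ for every $I$. No set of $n$ neurons can therefore be entirely wrong at time $t+1$. By induction, all later states have fewer than $n$ errors, and hence at most $N/L^2$.

It remains to find one such window. Since $\liminf y_t\ge Y$, we have $(1-m_t)/2\le L^{-4}$ for all late $t$. Theorem \ref{th:dyn}, applied to $L$ consecutive fixed late times, supplies the window with probability tending to one.
\end{proof}

\section*{References}

\begin{description}

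\item Amari, S., \& Maginu, K. (1988). Statistical neurodynamics of associative memory. {\em Neural Networks, 1}, 63--73.

\item Chaudhry, H.T., Zavatone-Veth, J.A., Krotov, D., \& Pehlevan, C. (2023). Long sequence Hopfield memory. arXiv:2306.04532.

\item D\"uring, A., Coolen, A.C.C., \& Sherrington, D. (1998). Phase diagram and storage capacity of sequence processing neural networks. {\em Journal of Physics A, 31}, 8607--8621.

\item Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd edn. Wiley.

\item Golikov, E., \& Yang, G. (2022). Non-Gaussian tensor programs. {\em Advances in Neural Information Processing Systems, 35}.

\item Kawamura, M., \& Okada, M. (2002). Transient dynamics for sequence processing neural networks. {\em Journal of Physics A, 35}, 253--266.

\item Mishima, M., Sakata, A., \& Mimura, K. (2026). Sequential retrieval in dense associative memory: Asymptotic dynamics and storage capacity. arXiv:2609.13987.

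\item Miyoshi, S., \& Okada, M. (2003). Storage capacity diverges with synaptic efficiency in an associative memory model with synaptic delay and pruning. arXiv:cond-mat/0305517.

\item Miyoshi, S., Yanai, H.-F., \& Okada, M. (2002). Associative memory by recurrent neural networks with delay elements. arXiv:cond-mat/0209258.

\item Newman, C.M. (1988). Memory capacity in neural network models: Rigorous lower bounds. {\em Neural Networks, 1}, 223--238.

\item Rudelson, M., \& Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\em Electronic Communications in Probability, 18} (82), 1--9.

\item Schalkwijk, J.P.M., \& Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I: No bandwidth constraint. {\em IEEE Transactions on Information Theory, 12}, 172--182.

\item Yanai, H.-F., \& Kim, E.S. (1993). Dynamics of neural nets with delay-synapses. {\em Technical Report of IEICE}, NC92-116, 167--174. In Japanese.

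\item Yang, G. (2020). Tensor programs III: Neural matrix laws. arXiv:2009.10685.

\end{description}

\end{document}
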